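\documentclass[a4paper]{article}
\usepackage[british]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}

\newcommand\T{\mathcal T}
\newcommand\cP{\mathcal P}
\newcommand\cQ{\mathcal Q}
\newcommand\F{\mathcal F}
\newcommand\LK{\ensuremath{\mathsf{LK}^p(\mathcal T)}}
\newcommand\DPLL{\ensuremath{\mathsf{DPLL}(\mathcal T)}}
\newcommand\lit{\mathsf{lit}}
\newcommand\rl[1]{\ensuremath{(\mathsf{#1})}}
\newcommand\sd{\mathbin{\triangle}}

\begin{document}
\title{Theories with cut-elimination under every polarisation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine the theories $\T$ for which the focussed
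sequent calculus \LK\ of Farooque and Graham-Lengrand~\cite{FGL13}
admits the cut-rule under \emph{every} polarisation of literals. We
call these theories \emph{robust}.

In the system \textsf{LKF}~\cite{LM09}, on which \LK\ is built, cut is
admissible whichever polarities are chosen. With calls to a decision
procedure, cut-elimination is known under a condition called
safety~\cite{FGL13,Far13}. That condition fails for some polarisation
as soon as the theory has a conflict with two or more literals, a
conflict being a minimal inconsistent set other than a complementary
pair.

We prove that a theory over a countable signature is robust if and
only if its conflicts with two or more literals are ground and it
avoids three minors, each on three atoms. It suffices to test the
polarisations that have two positive literals.

On finitely many propositional atoms, robustness turns out to be an
exchange axiom, and cut-elimination characterises matroids: a
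non-empty antichain of subsets of a finite set is the set of bases of
a matroid if and only if it is the set of models of a robust theory.

For a propositional theory given by a finite set of clauses, deciding
robustness is $\mathsf{coNP}$-complete, whereas deciding whether cut is
admissible under one given polarisation is $\Pi^p_2$-complete.

Finally, we classify the robust theories among cardinality
constraints, systems of parity constraints, and the theories of
equality and of linear order on the edges of a finite graph.
\end{abstract}

\tableofcontents
\newpage

\section{\LK: Definitions}

This section recalls the calculus of~\cite{FGL13} and states the
question. We shall use the rules of that calculus, but none of its
meta-theory.

\begin{definition}[Literals and formulae]
Fix a countable first-order signature and a countably infinite set of
variables. Predicate symbols come in pairs $r,r^\perp$ of distinct
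symbols of equal arity, with $r^{\perp\perp}=r$. The \emph{literals}
form a set $\mathcal L$ of expressions $r(t_1,\dots,t_n)$, closed under
negation $l\mapsto l^\perp$ and under substitution. An \emph{atom} is a
complementary pair $\{l,l^\perp\}$. A literal, or a set of literals, is
\emph{ground} if no variable occurs in it. \emph{Formulae} are given by
\[
\begin{array}{rcl}
A,B&::=&l\mid A\wedge^+B\mid A\vee^+B\mid\exists xA\mid\top^+\mid\bot^+\\
&&\phantom{l}\mid A\wedge^-B\mid A\vee^-B\mid\forall xA\mid\top^-\mid\bot^-
\end{array}
\]
The connectives on the first line are \emph{positive} and those on the
second are \emph{negative}. Negation extends to formulae by De Morgan's
laws, exchanging $\wedge^\pm$ with $\vee^\mp$, $\top^\pm$ with
$\bot^\mp$, and $\exists$ with $\forall$. The \emph{size} of a formula
counts its connectives and literals, so it is unchanged by a
substitution $A[t/x]$.
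\end{definition}

\begin{definition}[Theories]
A \emph{theory} $\T$ is a predicate on finite sets of literals, written
$S\models_\T$ and read ``$S$ is \emph{inconsistent}'', such that:
\begin{itemize}
\item[(T1)] $\{l,l^\perp\}$ is inconsistent;
\item[(T2)] supersets of inconsistent sets are inconsistent;
\item[(T3)] if $S,l$ and $S,l^\perp$ are inconsistent, so is $S$;
\item[(T4)] if $S$ is inconsistent, so is $S[t/x]$.
\end{itemize}
Here commas denote unions. A \emph{conflict} is a minimal inconsistent
set that is not a complementary pair. The theory is \emph{essentially
ground} if all its conflicts with at least two literals are ground.
\end{definition}

\begin{notation}
The calculus only queries finite sets. We call an infinite set
inconsistent when it has a finite inconsistent subset. Thus a set is
inconsistent exactly when it includes a complementary pair or a
conflict. We write $S\models_\T l$ for $S,l^\perp\models_\T$.

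On finitely many literals, a simultaneous substitution is a composition
of single ones through fresh variables. Hence (T4) also holds for
simultaneous substitutions.
\end{notation}

\begin{definition}[\LK]
A \emph{polarisation set} $\cP$ is a set of literals with no
complementary pair and with finitely many free variables. A literal $l$
is \emph{$\cP$-positive} if $l\in\cP$, \emph{$\cP$-negative} if
$l^\perp\in\cP$, and \emph{$\cP$-unpolarised} otherwise. Any other
formula has the polarity of its main connective.

Sequents have the form $\Gamma\vdash^\cP\Delta$ or
$\Gamma\vdash^\cP[A]$, where $\Delta$ is a finite multiset of formulae
and $\Gamma$ is a finite multiset of literals and negative formulae.
The rules are in Figure~\ref{fig:rules}. There, $\lit_\cP(\Gamma)$ is
$\cP\cap\Gamma$, and $\cP;A$ is $\cP\cup\{A\}$ if $A$ is a
$\cP$-unpolarised literal and is $\cP$ otherwise.
\end{definition}

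\begin{figure}[ht]
\[
\begin{array}{|c|}
\hline
\multicolumn{1}{|l|}{\textsf{Synchronous rules}\rule{0pt}{12pt}}\\[4pt]
(\wedge^+)\dfrac{\Gamma\vdash^\cP[A]\quad\Gamma\vdash^\cP[B]}
               {\Gamma\vdash^\cP[A\wedge^+B]}\quad
(\vee^+)\dfrac{\Gamma\vdash^\cP[A_i]}{\Gamma\vdash^\cP[A_1\vee^+A_2]}\quad
(\exists)\dfrac{\Gamma\vdash^\cP[A[t/x]]}{\Gamma\vdash^\cP[\exists xA]}\quad
(\top^+)\dfrac{}{\Gamma\vdash^\cP[\top^+]}\\[14pt]
\rl{Init_1}\dfrac{\lit_\cP(\Gamma),l^\perp\models_\T}{\Gamma\vdash^\cP[l]}
\ l\in\cP\qquad
\rl{Release}\dfrac{\Gamma\vdash^\cP A}{\Gamma\vdash^\cP[A]}
\ A\text{ not $\cP$-positive}\\[12pt]
\hline
\multicolumn{1}{|l|}{\textsf{Asynchronous rules}\rule{0pt}{12pt}}\\[4pt]
(\wedge^-)\dfrac{\Gamma\vdash^\cP A,\Delta\quad\Gamma\vdash^\cP B,\Delta}
               {\Gamma\vdash^\cP A\wedge^-B,\Delta}\quad
(\vee^-)\dfrac{\Gamma\vdash^\cP A,B,\Delta}{\Gamma\vdash^\cP A\vee^-B,\Delta}\quad
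(\bot^-)\dfrac{\Gamma\vdash^\cP\Delta}{\Gamma\vdash^\cP\bot^-,\Delta}\\[14pt]
(\top^-)\dfrac{}{\Gamma\vdash^\cP\top^-,\Delta}\qquad
(\forall)\dfrac{\Gamma\vdash^\cP A,\Delta}{\Gamma\vdash^\cP\forall xA,\Delta}
\ x\notin\mathsf{FV}(\Gamma,\Delta,\cP)\\[14pt]
\rl{Store}\dfrac{\Gamma,A^\perp\vdash^{\cP;A^\perp}\Delta}{\Gamma\vdash^\cP A,\Delta}
\ A\text{ a literal or $\cP$-positive}\\[12pt]
\hline
\multicolumn{1}{|l|}{\textsf{Structural rules}\rule{0pt}{12pt}}\\[4pt]
\rl{Select}\dfrac{\Gamma,A^\perp\vdash^\cP[A]}{\Gamma,A^\perp\vdash^\cP}
\ A\text{ not $\cP$-negative}\qquad
\rl{Init_2}\dfrac{\lit_\cP(\Gamma)\models_\T}{\Gamma\vdash^\cP}\\[12pt]
\hline
\end{array}
\]
\caption{The rules of \LK, from~\cite{FGL13}}\label{fig:rules}
\end{figure}

\begin{definition}[Robustness]
Cut is \emph{admissible under $\cP$} if, for all $\Gamma$, $\Delta$ and
$A$, the conclusion of
\[
\dfrac{\Gamma\vdash^\cP A,\Delta\qquad\Gamma\vdash^\cP A^\perp,\Delta}
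      {\Gamma\vdash^\cP\Delta}
\]
is derivable whenever both premisses are. The theory $\T$ is
\emph{robust} if cut is admissible under every polarisation set.
\end{definition}

\begin{remark}
This is the rule $\mathsf{cut}_7$ of~\cite{FGL13}. It is obtained there
from cuts that are proved admissible for \emph{safe} sequents (see
also~\cite{Far13}). Safety of the empty sequent $\vdash^\cP$ requires,
among other things, that a $\cP$-positive literal entailed by a
consistent set of $\cP$-unpolarised literals be entailed by the empty
set. If $C$ is a conflict with at least two literals and $l\in C$, this
fails for $\cP=\{l^\perp\}$ and the set $C\setminus\{l\}$. So safety
can establish robustness only for theories whose conflicts have at most
one literal.

Polarities also affect cut-free provability in Burel's
calculus~\cite{Bur18}. The cause there is different: two occurrences of
the same atom may receive different polarities.
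\end{remark}

\section{Inconsistency under a polarisation}

In this section, we identify the inconsistencies that the calculus
detects, given a polarisation set $\cP$ at the root. The count of
negative literals below comes from the notion of a polarisation that
``does not restrict'' the theory~\cite{FGL13}.

\begin{definition}[$\cP$-models]
A set of literals is \emph{$\cP$-inconsistent} if it has an
inconsistent subset with at most one $\cP$-negative literal. Otherwise
it is \emph{$\cP$-consistent}, and then it has no complementary pair.

A \emph{valuation} is a set containing exactly one literal of each
atom. A \emph{$\cP$-model} is a $\cP$-consistent valuation, and a
\emph{model} is a consistent valuation.

A literal is true in a valuation $M$ if it belongs to $M$. Truth
extends to formulae classically, ignoring the signs of the connectives,
with quantifiers ranging over all terms, open or closed. A sequent is
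\emph{$\cP$-valid} if every $\cP$-model that satisfies all the formulae
on its left satisfies some formula on its right (in focus or not).
\end{definition}

The next lemma is Lindenbaum's argument, in the form used by Scott for
entailment relations~\cite{Sco74}.

\begin{lemma}[Extension]\label{lem:ext}
The following are equivalent. When they hold, we call $\cP$
\emph{extensible}.
\begin{enumerate}
\item For every finite $\cP$-consistent set $R$ and every literal $b$,
  one of $R,b$ and $R,b^\perp$ is $\cP$-consistent.
\item Every $\cP$-consistent set is included in a $\cP$-model.
\end{enumerate}
In particular, by (T3), every consistent set is included in a model.
\end{lemma}
\begin{proof}
A $\cP$-model contains $b$ or $b^\perp$, so (2) implies (1).
Conversely, $\cP$-inconsistency is always witnessed by a finite subset,
so (1) carries over to infinite $R$. Enumerate the atoms, add one
literal of each in turn, and take the union.
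\end{proof}

\begin{definition}[Open states]
An \emph{open state} over $\cP$ is an underivable sequent
$\Gamma\vdash^\cQ$ with empty right-hand side, such that
$\cP\subseteq\cQ\subseteq\cP\cup\Gamma$ and no literal of $\Gamma$ is
$\cQ$-unpolarised.

We define by induction on size when a set or multiset $\Gamma$
\emph{rejects} a formula. It rejects
\begin{itemize}
\item a literal or positive formula $A$, if $A^\perp\in\Gamma$;
\item $A\wedge^-B$ if it rejects $A$ or $B$, and $A\vee^-B$ if it
  rejects both;
\item $\forall xA$ if it rejects $A[y/x]$ for some variable $y$;
\item $\bot^-$ always, and $\top^-$ never.
\end{itemize}
Rejection is preserved when $\Gamma$ grows.
\end{definition}

\begin{lemma}[Literals of an open state]\label{lem:open}
In an open state $\Gamma\vdash^\cQ$ over $\cP$, a literal of $\Gamma$
is $\cQ$-positive if and only if it is not $\cP$-negative. Moreover,
the literals of $\Gamma$ form a $\cP$-consistent set.
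\end{lemma}
\begin{proof}
The set $\lit_\cQ(\Gamma)$ is consistent, or \rl{Init_2} would apply.
For each $\cQ$-negative literal $n\in\Gamma$, the set
$\lit_\cQ(\Gamma),n$ is consistent, or \rl{Select} and \rl{Init_1}
would apply to $n^\perp$.

Since $\cP\subseteq\cQ$, no $\cQ$-positive literal is $\cP$-negative.
If a literal $n\in\Gamma$ were neither $\cQ$-positive nor
$\cP$-negative, we would have $n^\perp\in\cQ\setminus\cP\subseteq\Gamma$,
and $\lit_\cQ(\Gamma),n$ would be inconsistent. This proves the first
claim. The second then follows from the previous paragraph.
\end{proof}

\begin{lemma}[Reaching an open state]\label{lem:async}
Suppose that $\Gamma\vdash^\cQ\Delta$ is underivable and that
$\cP\subseteq\cQ\subseteq\cP\cup\Gamma$. There is an open state
$\Gamma'\vdash^{\cQ'}$ over $\cP$, with $\Gamma\subseteq\Gamma'$ and
$\cQ\subseteq\cQ'$, such that $\Gamma'$ rejects every formula of
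$\Delta$.
\end{lemma}
\begin{proof}
We move upwards through underivable sequents.
\begin{itemize}
\item While the right-hand side is not empty, some asynchronous rule
  applies, after renaming the bound variable in the case of
  $(\forall)$. We pass to an underivable premiss. The total size of the
  right-hand side decreases. Once it is empty, the left-hand side
  rejects every formula met on the right, by induction on that formula.
\item While the current sequent $\Gamma_1\vdash^{\cQ_1}$ has a
  $\cQ_1$-unpolarised literal $l\in\Gamma_1$, we pass to
  $\Gamma_1,l\vdash^{\cQ_1,l}$. This is underivable, because the
  current sequent follows from it by \rl{Store}, \rl{Release} and
  \rl{Select} on $l^\perp$. The number of unpolarised literals on the
  left decreases.
\end{itemize}
A literal enters the polarisation set only when it enters the left-hand
side, so the required inclusions are preserved.
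\end{proof}

\begin{lemma}[Sequents of literals]\label{lem:lit}
Let $\Delta$ consist of literals. If the literals of
$\Gamma,\Delta^\perp$ form a $\cP$-inconsistent set, then
$\Gamma\vdash^\cP\Delta$ is derivable. The converse holds when $\Gamma$
also consists of literals.
\end{lemma}
\begin{proof}
If the sequent is underivable, Lemma~\ref{lem:async} gives an open
state whose left-hand side contains every formula of
$\Gamma,\Delta^\perp$. Its literals are $\cP$-consistent by
Lemma~\ref{lem:open}.

For the converse, a derivation can only use \rl{Store}, \rl{Select},
\rl{Release}, \rl{Init_1} and \rl{Init_2}. Throughout it, the literals
on the left and the negations of those on the right belong to
$\Gamma,\Delta^\perp$. The call to the theory therefore concerns a
subset of $\Gamma,\Delta^\perp$. All but at most one of its literals
are $\cQ$-positive for some polarisation set $\cQ\supseteq\cP$, and
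hence not $\cP$-negative.
\end{proof}

\section{Cut-elimination}

We first treat one polarisation of an essentially ground theory, and
then let the polarisation vary over an arbitrary theory.

\subsection{Cuts under one polarisation}

The method is the classical one of Hintikka sets~\cite{Smu68}. It has
to be adapted, because the polarisation changes along a branch and a
positive literal cannot be released from the focus.

\begin{lemma}[Soundness]\label{lem:sound}
Let $\T$ be essentially ground. Every derivable sequent whose
polarisation set includes $\cP$ is $\cP$-valid.
\end{lemma}
\begin{proof}
By induction on the derivation. Polarisation sets grow upwards, so the
induction hypothesis applies to all premisses. Only the following cases
are not immediate.
\begin{itemize}
\item \rl{Init_1}, \rl{Init_2}: the inconsistent set in the premiss has
  at most one $\cP$-negative literal, so no $\cP$-model includes it.
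\item $(\forall)$: suppose that a $\cP$-model $M$ satisfies $\Gamma$,
  and falsifies $A[t/x]$ and all of $\Delta$. Choose a simultaneous
  substitution $\sigma$ that fixes the free variables of
  $\Gamma,\Delta,\forall xA$, sends $x$ to $t$, and maps the remaining
  variables onto the set of all variables. Then
  $M'=\{l\mid l\sigma\in M\}$ is a valuation. Every term has the form
  $s\sigma$, so by induction on size a formula $B$ is true in $M'$
  exactly when $B\sigma$ is true in $M$. Thus $M'$ falsifies the
  premiss.

  By the induction hypothesis, $M'$ is not a $\cP$-model. It therefore
  includes a conflict $C$ with at most one $\cP$-negative literal. The
  set $C\sigma\subseteq M$ is inconsistent by (T4). As $\T$ is
  essentially ground, either $C\sigma=C$ or $C\sigma$ has at most one
  literal. In both cases $M$ is $\cP$-inconsistent, a contradiction.
  \qedhere
\end{itemize}
\end{proof}

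\begin{lemma}[Counter-models]\label{lem:compl}
If $\cP$ is extensible, every $\cP$-valid sequent
$\Gamma\vdash^\cP\Delta$ is derivable.
\end{lemma}
\begin{proof}
Suppose that $\Gamma\vdash^\cP\Delta$ is underivable. List the finite
sets of formulae as $\pi_0,\pi_1,\dots$, each occurring infinitely
often. We build an increasing sequence of open states
$\Gamma_i\vdash^{\cP_i}$ over $\cP$. The first is given by
Lemma~\ref{lem:async} applied to $\Gamma\vdash^\cP\Delta$. If
$\Gamma_i\vdash^{\cP_i}B$ is underivable for some $B\in\pi_i$, the next
state is given by Lemma~\ref{lem:async} applied to one such sequent.
Otherwise the state is left unchanged.

Let $\Gamma_\infty$ and $\cP_\infty$ be the unions, let $S$ be the set
of literals of $\Gamma_\infty$, and let $S^+=S\cap\cP_\infty$. By
Lemma~\ref{lem:open}, $S$ is $\cP$-consistent and $S^+$ consists of its
literals that are not $\cP$-negative. Consider
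\[
S'=S\cup\{p^\perp\mid p\in\cP,\ S^+\not\models_\T p\}.
\]
The added literals are $\cP$-negative, and each is consistent with
$S^+$. So $S'$ is $\cP$-consistent, and is included in a $\cP$-model
$M$.

If $p\in\cP_\infty\cap M$, then $S^+\models_\T p$. For $p\in\cP$ this
holds because $p^\perp\notin S'$, and for $p\notin\cP$ it holds because
$p\in S^+$. The entailment uses finitely many literals of $S^+$, so
\rl{Init_1} gives:
\begin{equation}\label{eq:pos}
\text{if }p\in\cP_\infty\cap M\text{, then }
\Gamma_i\vdash^{\cP_i}[p]\text{ is derivable for all large }i.
\end{equation}

We show by induction on size that every formula $A$ rejected by
$\Gamma_\infty$ is false in $M$.
\begin{itemize}
\item If $A$ is a literal, then $A^\perp\in S\subseteq M$.
\item If the main connective of $A$ is negative, the claim follows from
  the definition of rejection and the induction hypothesis.
\item If it is positive, then $A^\perp\in\Gamma_\infty$. Suppose that
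  $A$ is true in $M$. Decompose $A$ by $(\wedge^+)$, $(\vee^+)$,
  $(\exists)$ and $(\top^+)$ as far as possible, always choosing a true
  disjunct or a true instance. This leaves a finite set $\pi$ of true
  formulae, smaller than $A$, each of which is a literal or has a
  negative main connective. For every $i$, the sequent
  $\Gamma_i\vdash^{\cP_i}[A]$ follows from the sequents
  $\Gamma_i\vdash^{\cP_i}[B]$ with $B\in\pi$.

  Choose $i$ with $\pi_i=\pi\setminus\cP_\infty$, so large that
  $A^\perp\in\Gamma_i$ and that \eqref{eq:pos} applies to all of
  $\pi\cap\cP_\infty$. No formula of $\pi_i$ is $\cP_i$-positive. If
  $\Gamma_i\vdash^{\cP_i}B$ were derivable for all $B\in\pi_i$, then
  \rl{Release}, the decomposition of $A$ and \rl{Select} would derive
  the open state $\Gamma_i\vdash^{\cP_i}$. Hence one of these sequents
  is underivable, and $\Gamma_{i+1}$ rejects some $B\in\pi$. By the
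  induction hypothesis $B$ is false, a contradiction.
\end{itemize}
Finally, $\Gamma_\infty$ rejects the formulae of $\Delta$ and the
negations of those of $\Gamma$. So $M$ falsifies
$\Gamma\vdash^\cP\Delta$.
\end{proof}

\begin{corollary}[One polarisation]\label{cor:one}
If cut is admissible under $\cP$, then $\cP$ is extensible. Conversely,
if $\T$ is essentially ground and $\cP$ is extensible, then
$\Gamma\vdash^\cP\Delta$ is derivable exactly when it is $\cP$-valid,
and cut is admissible under $\cP$.
\end{corollary}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:lit} to the cut with
premisses $R\vdash^\cP b$ and $R\vdash^\cP b^\perp$. The second follows
from Lemmas~\ref{lem:sound} and~\ref{lem:compl}, since cut preserves
$\cP$-validity.
\end{proof}

\subsection{Cuts under every polarisation}

\begin{definition}[Chains and minors]
A \emph{chain} $(S;a,b,c)$ consists of literals $a,b,c$ on three
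distinct atoms and a finite set $S$ of literals on other atoms, such
that
\[
S,a\models_\T b,\qquad S,b\models_\T c,\qquad
\text{both }S,a\text{ and }S,c^\perp\text{ are consistent.}
\]
Given a finite set $S$ of literals and a finite set $F$ of atoms not
occurring in $S$, the corresponding \emph{minor} of $\T$ is the set of
valuations $V$ of $F$ for which $S,V$ is consistent. In other words, we
fix some atoms and forget some others.
\end{definition}

\begin{theorem}[Robust theories]\label{th:main}
For a theory $\T$ over a countable signature, the following are
equivalent.
\begin{enumerate}
\item $\T$ is robust.
\item Cut is admissible under every polarisation set with two elements.
\item $\T$ is essentially ground and has no chain.
\item $\T$ is essentially ground, and no minor on three atoms is the
  set of valuations satisfying one of
  \[
  (a\leftrightarrow b)\wedge(b\leftrightarrow c),\qquad
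  (a\leftrightarrow b)\wedge(b\rightarrow c),\qquad
  (a\rightarrow b)\wedge(b\rightarrow c),
  \]
  where $a,b,c$ are literals, one from each of the three atoms.
\end{enumerate}
In that case, for every $\cP$, a sequent $\Gamma\vdash^\cP\Delta$ is
derivable if and only if it is $\cP$-valid.
\end{theorem}
\begin{proof}
Clearly (1) implies (2).
\begin{itemize}
\item (2) implies that there is no chain.

  Given a chain $(S;a,b,c)$, let $\cP=\{a^\perp,c\}$ and
  $R=S,a,c^\perp$. A subset of $R$ with at most one $\cP$-negative
  literal lies in $S,a$ or in $S,c^\perp$, so $R$ is $\cP$-consistent.
  The inconsistent sets $S,a,b^\perp$ and $S,b,c^\perp$ each have one
  $\cP$-negative literal, so $R,b^\perp$ and $R,b$ are both
  $\cP$-inconsistent. By Corollary~\ref{cor:one}, cut is not admissible
  under $\cP$.

\item (2) implies that $\T$ is essentially ground.

  Let $C$ be a conflict containing distinct literals $l_1,l_2$, with
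  $l_1$ not ground, and let $\cP=\{l_1^\perp,l_2^\perp\}$. The only
  inconsistent subset of $C$ is $C$ itself, which has two
  $\cP$-negative literals. By Lemma~\ref{lem:lit}, $C\vdash^\cP$ is
  underivable.

  Rename all the variables $\vec x$ of $C$ to fresh variables $\vec y$,
  obtaining a set $C'$, and let $A=\exists\vec y\,\bigwedge^+C'$. We
  derive both premisses of a cut on $A$.
  \begin{itemize}
  \item By $(\forall)$ and $(\vee^-)$, the sequent $C\vdash^\cP A^\perp$
    reduces to $C\vdash^\cP (C')^\perp$. The set $C'$ is inconsistent
    by (T4). It does not contain $l_1$, so it has at most one
    $\cP$-negative literal, and Lemma~\ref{lem:lit} applies.
  \item By \rl{Store}, \rl{Select}, $(\exists)$ with witnesses
    $\vec x$, and $(\wedge^+)$, the sequent $C\vdash^\cP A$ reduces to
    the sequents $C,A^\perp\vdash^\cP[l]$ for $l\in C$. As $C$ has no
    complementary pair, $l\notin\cP$. We apply \rl{Release}, and then
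    Lemma~\ref{lem:lit} with the pair $l,l^\perp$.
  \end{itemize}

\item (3) implies (1) and the last claim.

  By Corollary~\ref{cor:one}, it suffices to show that every $\cP$ is
  extensible. Suppose that $R$ is finite and $\cP$-consistent, while
  $R,b^\perp$ and $R,b$ are not. Then $b,b^\perp\notin R$, and there
  are $R_1,R_2\subseteq R$, each with at most one $\cP$-negative
  literal, such that $R_1,b^\perp$ and $R_2,b$ are inconsistent. By
  (T2) and (T3), $R_1\cup R_2$ is inconsistent. Since $R$ is
  $\cP$-consistent, this union has exactly two $\cP$-negative literals,
  say $a\in R_1\setminus R_2$ and $c^\perp\in R_2\setminus R_1$.

  Let $S=(R_1\cup R_2)\setminus\{a,c^\perp\}$. Then
  $R_1\subseteq S,a$ and $R_2\subseteq S,c^\perp$, whence
  $S,a\models_\T b$ and $S,b\models_\T c$. The sets $S,a$ and
  $S,c^\perp$ are consistent, being subsets of $R$ with one
  $\cP$-negative literal. The conditions on atoms hold because $R$
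  contains neither $b$, nor $b^\perp$, nor a complementary pair. So
  $(S;a,b,c)$ is a chain.

\item (3) and (4) are equivalent.

  Write valuations of $a,b,c$ as bit strings. By (T2) and (T3),
  $(S;a,b,c)$ is a chain exactly when the minor given by $S$ on these
  atoms contains $000$ and $111$ and is included in
  $\{000,001,011,111\}$. There are four such sets. Three are listed
  in~(4). The fourth, $\{000,011,111\}$, becomes $\{000,001,111\}$ when
  $(a,b,c)$ is replaced by $(c^\perp,b^\perp,a^\perp)$.
  \qedhere
\end{itemize}
\end{proof}

\begin{remark}
In a robust theory, the derivability of $\Gamma\vdash^\cP\Delta$ thus
does not depend on the polarities of the connectives, whether or not
the sequent is safe. The proof is semantic, and we do not extract from
it a bound on the size of cut-free derivations.
\end{remark}

\section{Independence of theory lemmas}

From now on all literals are ground, so robustness just means the
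absence of chains. Each conflict $C$ gives a minimal theory lemma, the
clause $C^\perp$. In this section, we show that robustness amounts to
the independence of these lemmas.

\begin{definition}[Essential conflicts]
A conflict $C$ is \emph{essential} if some valuation includes $C$ and
no other conflict. This says that the clause $C^\perp$ does not follow
from the other minimal lemmas; it is the usual notion for prime
implicants, which goes back to Quine~\cite{Qui52}.

For a finite set $S$ of literals, the \emph{restriction} $\T|S$ is the
theory, on the atoms not occurring in $S$, in which $R$ is inconsistent
when $S,R\models_\T$.
\end{definition}

\begin{theorem}[Independence]\label{th:indep}
A theory $\T$ on ground literals is robust if and only if, for every
finite $S$, all conflicts of $\T|S$ are essential.
\end{theorem}
\begin{proof}
If $(S;a,b,c)$ is a chain, then $\{a,c^\perp\}$ is a conflict of
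$\T|S$. A valuation that includes it also includes $\{a,b^\perp\}$ or
$\{b,c^\perp\}$, and hence another conflict of $\T|S$.

Conversely, suppose that $\T$ has no chain. Its restrictions have none
either, so it suffices to show that every conflict $C$ of $\T$ is
essential. Call a set $W$ of literals on atoms outside $C$ \emph{good}
if $W\cup(C\setminus\{l\})$ is consistent for every $l\in C$. The empty
set is good, by minimality of $C$.

Let $W$ be finite and good, and let $b$ be a literal on an atom outside
$W$ and $C$. If neither $W,b^\perp$ nor $W,b$ is good, there are
$l,l'\in C$ with
\[
W,b^\perp,(C\setminus\{l\})\models_\T\qquad\text{and}\qquad
W,b,(C\setminus\{l'\})\models_\T.
\]
We have $l\neq l'$ by (T3). But then
$\bigl(W\cup(C\setminus\{l,l'\});\,l',b,l^\perp\bigr)$ is a chain.

We can therefore extend good sets one atom at a time, and their union
is a good set $W$ such that $V=W\cup C$ is a valuation. Since
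$V\setminus\{l\}$ is consistent for every $l\in C$, each conflict
included in $V$ includes $C$, and so equals $C$.
\end{proof}

\begin{corollary}[Axioms of a robust theory]
Let $\T$ be a robust theory on ground literals, and let $\Phi$ be a set
of clauses with the same models. There is an injection that sends each
conflict $C$ to a clause of $\Phi$ including $C^\perp$. So the
conflicts are no more numerous than the axioms, and each is no longer
than some axiom.
\end{corollary}
\begin{proof}
Take a valuation $V$ whose only conflict is $C$, and a clause
$K\in\Phi$ that is false in $V$. The set $K^\perp\subseteq V$ is
included in no model, so it is inconsistent by Lemma~\ref{lem:ext}. It
therefore includes $C$ and no other conflict.
\end{proof}

\section{Exchange axioms and matroids}

We now describe robustness in terms of models, when there are finitely
many atoms.

\begin{notation}
Let $E$ be a finite set of propositional symbols, with literals $e$ and
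$e^\perp$ for $e\in E$. We identify valuations with subsets of $E$. A
family $\F\subseteq 2^E$ defines the theory $\T_\F$, in which a set of
literals is consistent when some member of $\F$ satisfies it. By
Lemma~\ref{lem:ext}, every theory on $E$ has this form.

The \emph{distance} between $X$ and $Y$ is $|X\sd Y|$. A set $Z$ is
\emph{between} them if $X\cap Y\subseteq Z\subseteq X\cup Y$, and
\emph{strictly} between them if moreover $Z\neq X,Y$.
\end{notation}

\begin{lemma}[Intermediate models]\label{lem:between}
Let $\T_\F$ be robust, and let $X,Y\in\F$.
\begin{enumerate}
\item If $|X\sd Y|\geq3$ and $e,f\in X\sd Y$ are distinct, then some
  $Z\in\F$ strictly between $X$ and $Y$ agrees with $X$ on $e$ or
  agrees with $Y$ on $f$.
\item There is a sequence $X=X_0,\dots,X_k=Y$ in $\F$ such that the
  sets $X_{i-1}\sd X_i$ have one or two elements each and partition
  $X\sd Y$.
\end{enumerate}
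\end{lemma}
\begin{proof}\leavevmode
\begin{enumerate}
\item Choose a third element $g\in X\sd Y$. Let $a,b,c$ be the literals
  on $e,g,f$ respectively that are true in $X$, and let $S$ be the set
  of literals true in both $X$ and $Y$. If there is no such $Z$, then
  $X$ is the only member of $\F$ satisfying $S,a$, and $Y$ is the only
  one satisfying $S,c^\perp$. So $(S;a,b,c)$ is a chain.
\item By induction on the distance. If it is at least $3$, we use (1)
  to find a member strictly between $X$ and $Y$, and join the two
  resulting sequences.
  \qedhere
\end{enumerate}
\end{proof}

\begin{theorem}[Exchange axiom]\label{th:exch}
Let $E$ be finite and $\F\subseteq2^E$. The theory $\T_\F$ is robust if
and only if the following holds.
\begin{itemize}
\item[\textup{(Ex)}] For all $X,Y\in\F$ with $|X\sd Y|\geq3$ and all
  distinct $e,f\in X\sd Y$, there is a set $D\subseteq X\sd Y$ with one
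  or two elements such that
  \[
  (e\notin D\text{ and }X\sd D\in\F)\qquad\text{or}\qquad
  (f\notin D\text{ and }Y\sd D\in\F).
  \]
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $\T_\F$ is robust, and take $Z$ as in
Lemma~\ref{lem:between}(1). If $Z$ agrees with $X$ on $e$, let $D$ be
the first step of a sequence from $X$ to $Z$ given by
Lemma~\ref{lem:between}(2). Otherwise use a sequence from $Y$ to $Z$.

Conversely, suppose that (Ex) holds and that $(S;a,b,c)$ is a chain.
Choose $X,Y\in\F$ at minimal distance such that $X$ satisfies $S,a$ and
$Y$ satisfies $S,c^\perp$. The literals $a,b,c$ are true in $X$ and
false in $Y$, so the distance is at least $3$. Apply (Ex), taking for
$e$ and $f$ the symbols of $a$ and $c$. No symbol of $S$ is in $D$, so
we can replace $X$ by $X\sd D$, or $Y$ by $Y\sd D$, and obtain a closer
pair. This is a contradiction.
\end{proof}

\begin{definition}[Matroids and delta-matroids]
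Let $\F\subseteq2^E$ be non-empty. It is the set of \emph{bases of a
matroid} if, for all $X,Y\in\F$ and $e\in X\setminus Y$, there is
$f\in Y\setminus X$ with $X\sd\{e,f\}\in\F$. It is a
\emph{delta-matroid}~\cite{Bou87} if, for all $X,Y\in\F$ and
$e\in X\sd Y$, there is $f\in X\sd Y$, possibly equal to $e$, with
$X\sd\{e,f\}\in\F$.
\end{definition}

We use the standard fact that the bases of a matroid form a
delta-matroid~\cite{Bou87}.

\begin{theorem}[Cut-elimination characterises matroids]\label{th:mat}
Let $E$ be finite, and let $\F\subseteq2^E$ be non-empty.
\begin{enumerate}
\item If $\F$ is a delta-matroid, then $\T_\F$ is robust.
\item If $\F$ is an antichain for inclusion, then $\T_\F$ is robust if
  and only if $\F$ is the set of bases of a matroid.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{enumerate}
\item Let $X,Y,e,f$ be as in (Ex). There is $g\in X\sd Y$ such that
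  $Z=X\sd\{f,g\}\in\F$. If $g\neq e$, take $D=\{f,g\}$. If $g=e$, then
  $Y\sd Z=(X\sd Y)\setminus\{e,f\}$ is not empty. The delta-matroid
  axiom for $Y$ and $Z$ gives $D\subseteq Y\sd Z$, with one or two
  elements, such that $Y\sd D\in\F$. This $D$ avoids $f$.

\item One direction follows from (1). For the other, let $\T_\F$ be
  robust. As $\F$ is an antichain, each step in
  Lemma~\ref{lem:between}(2) removes one element and adds one. Hence
  all members of $\F$ have the same size, and their distances are even.

  Let $X,Y\in\F$ and $e\in X\setminus Y$. We find $f$ by induction on
  $|X\sd Y|$. At distance $2$, take the element of $Y\setminus X$. At
  distance at least $4$, it suffices to find $Z\in\F$ strictly between
  $X$ and $Y$ with $e\notin Z$. Indeed, the induction hypothesis then
  applies to $X$ and $Z$, and $Z\setminus X\subseteq Y\setminus X$.

  Suppose that there is no such $Z$. In a sequence from $X$ to $Y$
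  given by Lemma~\ref{lem:between}(2), let $W$ be the member at
  distance $4$ from $Y$. It contains $e$, so $W\setminus Y=\{e,g\}$ for
  some $g\neq e$. Any $Z\in\F$ strictly between $W$ and $Y$ is strictly
  between $X$ and $Y$, so it contains $e$. It cannot also contain $g$,
  for it would then include $W$, which has the same size. Thus $Z$
  agrees neither with $W$ on $g$ nor with $Y$ on $e$. This contradicts
  Lemma~\ref{lem:between}(1) for $W$ and $Y$.
  \qedhere
\end{enumerate}
\end{proof}

\begin{remark}\leavevmode
\begin{itemize}
\item Cut-elimination here does not come from completeness with respect
  to the theory. Take the matroid whose bases are the singletons of
  $E$, with $|E|\geq2$. The pairs $\{e,f\}$ and the set
  $\{e^\perp\mid e\in E\}$ are conflicts. A polarisation set with at
  least three literals has two of the same sign, so it makes one of
  these conflicts $\cP$-consistent. By Lemma~\ref{lem:lit}, a valid
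  clause is then underivable. Cut is nevertheless admissible under all
  $3^{|E|}$ polarisations.

\item The induction of~\cite{FGL13} does not extend as it stands to
  robust theories. It uses an auxiliary rule $\mathsf{cut}_5$: for $N$
  not $\cP$-positive, if $\Gamma\vdash^\cP N$ and
  $\Gamma,N\vdash^{\cP;N}[B]$ are derivable, then so is
  $\Gamma\vdash^\cP[B]$ or $\Gamma\vdash^\cP$. In the matroid above,
  take $E=\{e,f\}$, $\cP=\{f^\perp\}$, $\Gamma=\{e\vee^-\bot^-\}$,
  $N=e$ and $B=f^\perp$. The first premiss is $\cP$-valid, and the
  second follows by \rl{Init_1}. But no rule concludes
  $\Gamma\vdash^\cP[f^\perp]$, and $\Gamma\vdash^\cP$ is not
  $\cP$-valid.

\item The combinatorial step in Theorem~\ref{th:mat}(2) is close to the
  excluded-minor characterisations of matroids and delta-matroids by
  Bonin, Chun and Noble~\cite{BCN18}, whose minors are obtained by
  fixing elements only. Minors on three elements, obtained by fixing
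  and forgetting, also appear in Feder's work on constraints that are
  not delta-matroids~\cite{Fed01}. The robust families are strictly
  more general than delta-matroids, even when all members have even
  size. The family $\{\emptyset,ab,ac,ad,abcd\}$ satisfies (Ex), but
  the delta-matroid axiom fails for $X=abcd$, $Y=\emptyset$ and the
  element $a$.
\end{itemize}
\end{remark}

\section{Deciding cut-elimination}

Axiom (Ex) only inspects valuations within distance two of a given pair
of models. As a result, the question about all polarisations lies one
level lower in the polynomial hierarchy than the question about a
single one.

\begin{theorem}[Complexity]
Let propositional theories be given by finite sets of clauses, whose
satisfying valuations are the models.
\begin{enumerate}
\item Deciding whether a theory is robust is $\mathsf{coNP}$-complete.
\item Deciding, given a theory and a polarisation set $\cP$, whether
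  cut is admissible under $\cP$ is $\Pi^p_2$-complete. It remains so
  when $|\cP|=2$.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{enumerate}
\item A failure of (Ex) is witnessed by $X,Y,e,f$, and is checked by
  evaluating the clauses on $O(|E|^2)$ valuations. For hardness, add
  the clauses $a^\perp\vee b$ and $b^\perp\vee c$, on fresh symbols, to
  a set of clauses $\varphi$. If $\varphi$ is satisfiable, then
  $(\emptyset;a,b,c)$ is a chain. If not, no set is consistent and
  there is no chain.

\item By Corollary~\ref{cor:one}, the question is whether $\cP$ is
  extensible. A failure of Lemma~\ref{lem:ext}(1) is witnessed by $R$
  and $b$, and $\cP$-consistency is decided by at most $|E|+1$
  satisfiability tests. So the problem is in $\Pi^p_2$.

  For hardness, we reduce from the truth of
  $\forall\vec x\,\exists\vec y\,\varphi$, with $\varphi$ a set of
  clauses, which is $\Pi^p_2$-complete~\cite{Wra76}. We may assume that
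  $\vec y$ is not empty. Take fresh symbols $p,q$, the polarisation set
  $\cP=\{p,q\}$, and the clauses
  \[
  p\vee q\vee K\quad(K\in\varphi),\qquad
  p\vee q^\perp\vee y^\perp\quad\text{and}\quad
  p^\perp\vee q\vee y\quad(y\in\vec y).
  \]
  For a valuation $W$ of $\vec x,\vec y$:
  \begin{itemize}
  \item $W,p^\perp$ is consistent exactly when $W$ satisfies $\varphi$
    or makes all of $\vec y$ false;
  \item $W,q^\perp$ is consistent exactly when $W$ satisfies $\varphi$
    or makes all of $\vec y$ true.
  \end{itemize}
  Hence $W,p^\perp,q^\perp$ is a $\cP$-model exactly when $W$ satisfies
  $\varphi$.

  For every valuation $S$ of $\vec x$, the set $S,p^\perp,q^\perp$ is
  $\cP$-consistent. So if $\cP$ is extensible, then
  $\forall\vec x\,\exists\vec y\,\varphi$ is true.

  Conversely, suppose that this formula is true, and let $R$ be
  $\cP$-consistent. If $R$ contains at most one of $p^\perp,q^\perp$,
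  then it is consistent and extends to a model, which is a $\cP$-model.
  Otherwise $R=S,p^\perp,q^\perp$ with $S$ on $\vec x,\vec y$, and it
  suffices to extend $S$ to a valuation satisfying $\varphi$. If this
  were impossible, the consistency of $S,p^\perp$ and of $S,q^\perp$
  would make $S$ compatible with both constant valuations of $\vec y$.
  Then $S$ would only mention $\vec x$, contradicting the truth of the
  formula.
  \qedhere
\end{enumerate}
\end{proof}

\section{Some theories used with \DPLL}

Cuts are used in \LK\ to simulate the \DPLL\
procedure~\cite{NOT06,FLM12}. We end by applying our criteria to some
theories that occur in that setting, each taken on a finite set of
ground atoms.

Two sets of literals \emph{clash} on an atom if they contain opposite
literals of that atom.

\begin{lemma}[Clashes]\label{lem:clash}
If $(S;a,b,c)$ is a chain, there are conflicts $C_1,C_2$ with
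\[
\{a,b^\perp\}\subseteq C_1\subseteq S\cup\{a,b^\perp\}
\qquad\text{and}\qquad
\{b,c^\perp\}\subseteq C_2\subseteq S\cup\{b,c^\perp\}.
\]
In particular, a theory on ground literals is robust if no two of its
conflicts clash on exactly one atom.
\end{lemma}
\begin{proof}
The set $S,a,b^\perp$ is inconsistent and has no complementary pair, so
it includes a conflict $C_1$. We have $b^\perp\in C_1$ because $S,a$ is
consistent. If $a\notin C_1$, then $S\models_\T b$. With
$S,b\models_\T c$ this makes $S,c^\perp$ inconsistent, which it is not.
The argument for $C_2$ is symmetric. Since $S$ is consistent, $C_1$ and
$C_2$ clash only on the atom of $b$.
\end{proof}

For matroids, this sufficient condition corresponds to the classical
fact that a circuit and a cocircuit never share exactly one
element~\cite{Min66}. In the next theorem, item~(1) is the case of a
single predicate in the setting of~\cite{BBHH15}, and the condition in
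item~(2) is the gap condition of the general factor
problem~\cite{Cor88}.

\begin{theorem}[Examples]
Let $E$ be a finite set, and let $G$ be a finite simple graph whose
vertices are regarded as constants.
\begin{enumerate}
\item For a monotone Boolean function $h$ on $E$ and a symbol
  $p\notin E$, the theory $p\leftrightarrow h$ is robust.
\item For a non-empty set $K\subseteq\{0,\dots,|E|\}$, the theory whose
  models are the sets $X$ with $|X|\in K$ is robust if and only if
  successive elements of $K$ differ by at most $2$.
\item A solvable system of linear equations over $\mathbb F_2$, with
  unknowns in $E$, is robust if and only if it is equivalent to a
  system in which no unknown occurs in two equations.
\item The theory of equality, with literals $x=y$ and $x\neq y$ for
  each edge $xy$ of $G$, is robust if and only if no two distinct
  cycles of $G$ share an edge.
\item The theory of linear orders on the vertices, with complementary
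  literals $x<y$ and $y<x$ for each edge $xy$ of $G$, is robust if and
  only if no cycle of $G$ has a chord.
\end{enumerate}
\end{theorem}
\begin{proof}\leavevmode
\begin{enumerate}
\item Every conflict has the form $\{p^\perp\}\cup X$ with $h(X)=1$, or
  the form $\{p\}\cup Y^\perp$ with $h(E\setminus Y)=0$, where
  $X,Y\subseteq E$. Conflicts of the same form do not clash. Conflicts
  of different forms clash on $p$ and on $X\cap Y$, which is non-empty
  by monotonicity. Lemma~\ref{lem:clash} applies.

\item For necessity, apply Lemma~\ref{lem:between}(2) to nested sets
  whose sizes are successive elements of $K$. For sufficiency, we check
  that the models form a delta-matroid. Let $X,Y$ be models and
  $e\in X\sd Y$. If they are incomparable, pair $e$ with an element on
  the other side of $X\sd Y$, which preserves the size. If they are
  nested, the next element of $K$ from $|X|$ towards $|Y|$ is reached
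  by changing $e$ and at most one more element of $X\sd Y$.

\item The solutions form a coset of a linear space $V$. If the theory
  is robust, Lemma~\ref{lem:between}(2) shows that $V$ is spanned by
  its vectors of weight one or two. Join two unknowns when they form
  the support of a vector of $V$. Then $V$ is the direct sum of its
  subspaces supported on the connected components. Each of these
  contains all vectors of even weight on its component, so it is cut
  out by at most one equation there.

  Conversely, suppose that the equations have disjoint sets of
  unknowns. The conflicts are the violating valuations of the unknowns
  of a single equation. Two of them clash on an even number of atoms,
  and Lemma~\ref{lem:clash} applies.

\item The conflicts are the cycles of $G$ with one edge labelled $\neq$
  and all others labelled $=$. If no two cycles share an edge, two
  conflicts clash on zero or two atoms, and Lemma~\ref{lem:clash}
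  applies.

  Otherwise, two vertices $u,v$ are joined by three internally disjoint
  paths. Let $a,b,c$ be the equalities on one edge of each path, and
  let $S$ consist of the equalities on the other edges of these paths.
  Given $S$, each of $a,b,c$ says that $u$ and $v$ are equal, and both
  truth values remain possible. So $(S;a,b,c)$ is a chain.

\item Literals are orientations of edges, and conflicts are directed
  cycles. Suppose that a cycle has a chord $xy$, and orient the cycle
  cyclically. Let $a$ be an arc of its path from $x$ to $y$, let
  $c^\perp$ be an arc of its path from $y$ to $x$, and let $S$ consist
  of its other arcs. Then $(S;a,\,x<y,\,c)$ is a chain.

  Conversely, take a chain $(S;a,b,c)$ and the directed cycles
  $C_1,C_2$ of Lemma~\ref{lem:clash}. The paths
  $C_1\setminus\{b^\perp\}$ and $C_2\setminus\{b\}$ join into a closed
  directed walk, with arcs in $S,a,c^\perp$, that uses $a$ exactly
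  once. This walk decomposes into directed cycles, each of which uses
  $a$ because $S,c^\perp$ is consistent. So the walk is a single cycle.
  The edge of $b$ joins two of its vertices and does not belong to it,
  so it is a chord.
  \qedhere
\end{enumerate}
\end{proof}

\end{document}
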